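# Sharp Thresholds and a Sample-Optimal Convex Model for Learning Random Graphs from Smooth Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—The log-degree model is the standard convex formulation for learning a graph from smooth signals, and it can be solved at a linear rate. Little is known about whether its solution is the graph that generated the signals, or about exactly how many signals any method needs. We answer both questions for unweighted random graphs with heterogeneous degrees, at an arbitrary noise level. First, we find the sharp sample threshold $n^*$ for exact recovery, including its leading constant, for both static and time-varying graphs. Second, we show that a modified log-degree model, which is a linear program, attains this threshold. Third, we find the sharp threshold of the standard static model. It is at least $2n^*$, with equality for Erdős–Rényi graphs. For noiseless signals, the standard model fails under every tuning, however large the sample, once the largest and smallest expected degrees differ by more than the average degree.**

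***Index Terms*—Graph learning, graph signal processing, exact recovery, information-theoretic limit, linear programming**

## I. Introduction

Most tools of graph signal processing require a graph, which often has to be inferred from the signals. The usual premise is smoothness: adjacent nodes carry similar values. This premise leads to convex models for which fast algorithms now exist. The accuracy of the learned graph, however, is still assessed mainly by simulation. This paper determines when the true graph can be recovered and which convex model recovers it.

### A. Graph Learning Models and the Recovery Problem

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^m$ be signals on $m$ nodes, and let $\boldsymbol S:=\frac1n\sum_k\boldsymbol x_k\boldsymbol x_k^\top$. The squared distance between the data at nodes $i$ and $j$ is $n(S_{ii}+S_{jj}-2S_{ij})$. For $\alpha,\beta>0$, the *log-degree model* of Kalofolias [2] is

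$$\min_{\boldsymbol W\ge \boldsymbol 0}\ \sum_{i<j}\Big(2n(S_{ii}+S_{jj}-2S_{ij})W_{ij}+\beta W_{ij}^2\Big)-\alpha\sum_i\log(\boldsymbol W\boldsymbol 1)_i. \tag{1}$$

Throughout, weight matrices are symmetric with zero diagonal. Time-varying versions add a penalty on the change between consecutive time slots, such as its $L_{1,1}$-norm [5]. Wang, Yao, and So [1] unified these models and proved that a proximal ADMM solves them at a linear rate.

The synthetic experiments in [1] draw a random graph with Laplacian $\boldsymbol L$, resample some of its edges over time, and generate signals from the factor analysis model of [3]:

$$\boldsymbol x\sim\mathcal N(\boldsymbol 0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma:=\boldsymbol L^\dagger+\varepsilon\boldsymbol I. \tag{2}$$

We study the unweighted version of this experiment. An estimator achieves *exact recovery* if the support of its output is the true edge set.

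### B. Existing Recovery Guarantees

The theory of (1) concerns optimization [1], [6] and the effect of its parameters on sparsity [4]. We know of no exact recovery guarantee for it.

For Gaussian graphical models, bounds are available up to unspecified constants [7]–[9]. For a noiseless Gaussian free field with degrees of order $d$, Kelner et al. [8] use $O(d^3\log d\log m)$ samples in polynomial time, or $O(d^2\log m)$ samples in time $m^{O(d)}$. Laplacian-constrained likelihood methods are analyzed in [10], [11], and a recent resistance-based estimator is evaluated empirically in [12]. These works do not identify a sharp threshold for (2).

Sharp thresholds are known when each unknown is measured independently. Examples are variable selection [15], whose threshold has the same algebraic form as ours, and planted subgraph recovery [13], [14]. The closest in technique is the work of Bagaria et al. [13], who show that a linear program (LP) recovers a hidden Hamiltonian cycle at the information limit. We borrow their idea of a primal union bound over alternating subgraphs. In our problem the measurements are dependent, and the degrees are unknown and must be inferred together with the edges. We also refine, for random graphs, the observation of von Luxburg et al. [16] that effective resistances in large graphs are dominated by inverse degrees.

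### C. Our Contributions

Let $d$ and $d_+$ be the average and largest expected degrees. Let $\pi$ be the probability that a node pair is resampled in a slot, with $\pi=1$ for a static graph. Define

$$n^*:=d_+^2(1+\varepsilon d_+)^2\Big(\sqrt{2\log m}+\sqrt{\log(\pi md)}\Big)^2. \tag{3}$$

For $\log m\ll d\ll m$, in the setting of Section II-A, we prove the following for every fixed $\delta\in(0,1)$.

- With $(1-\delta)n^*$ signals, every estimator of the current graph fails, even if it is given all earlier graphs (Theorem 1).
- With $(1+\delta)n^*$ signals per slot, a log-degree model with box constraints and a piecewise linear barrier returns every graph exactly (Theorem 2). Hence polynomial-time recovery is possible down to the information limit.
- For $\log^3m\ll d\ll m/\log m$, we compute the sharp threshold of the best-tuned model (1) (Theorem 3). It loses a factor of at least two, and moderate degree heterogeneity makes the model inconsistent (Corollary 1).

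### D. Notation

A graph has adjacency matrix $\boldsymbol A$, neighborhoods $\mathcal N_i$, degrees $d_i$, degree matrix $\boldsymbol D$, and Laplacian $\boldsymbol L=\boldsymbol D-\boldsymbol A$. We write $\boldsymbol\Pi:=\boldsymbol I-\boldsymbol 1\boldsymbol 1^\top/m$ and $(y)_+:=\max\{y,0\}$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm, and the maximum absolute row sum.

Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over nodes, pairs, and slots. The letter $C$ denotes a constant that may change between occurrences.

### E. Paper Organization

Section II describes the statistical setting and the new model. Section III states the recovery results, Section IV evaluates them on examples, and Section V discusses their limits. The appendix contains the remaining proofs.

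## II. Proposed Graph Learning Framework

### A. Statistical Setting

Fix a finite set $\mathcal A\subset(0,\infty)$ with minimum $a_-$ and maximum $a_+$. Node $i$ has a type $a_i\in\mathcal A$. We assume that $\sum_ia_i=m$ and that the frequency of each type has a positive limit. Set $p_{ij}:=da_ia_j/m$ and $d_+:=da_+$. For a function $f$ on $\mathcal A$, let $\langle f\rangle:=\frac1m\sum_ja_jf(a_j)$.

Start from $\boldsymbol A^{(0)}=\boldsymbol 0$. To form $\boldsymbol A^{(t)}$, select each pair independently with probability $\pi_t$ and redraw it from $\mathrm{Bernoulli}(p_{ij})$. The other pairs keep their values. We take $\pi_1=1$, so every $\boldsymbol A^{(t)}$ is a Chung–Lu graph with edge probabilities $p_{ij}$. The choice $\mathcal A=\{1\}$ gives Erdős–Rényi (ER) graphs.

In slot $t=1,\dots,T$ we observe $n_t$ independent signals from (2) on the current graph. The static problem is the case $T=1$. The noise level $\varepsilon\ge0$ may depend arbitrarily on $m$. The following assumption is in force throughout.

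**Assumption 1.** *We have $\eta:=\sqrt{(\log m)/d}+d/m\to0$, $T=m^{o(1)}$, and $\pi_tmd\ge m^{1/10}$ for all $t$.*

When discussing one slot, we drop the index $t$ and write

$$\boldsymbol B:=\boldsymbol A^{(t-1)},\qquad P_{ij}:=(1-\pi)B_{ij}+\pi p_{ij},\qquad b:=\frac{\log(\pi md)}{\log m}\in\Big[\frac1{10},2\Big].$$

Given $\boldsymbol B$, the entries $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(P_{ij})$ variables. The first lemma shows how they enter the covariance.

**Lemma 1.** *With probability $1-O(m^{-2})$, the graph is connected and has the following properties.*

*(a) For every $f:\mathcal A\to[-1,1]$, we have $\sum_{j\in\mathcal N_i}f(a_j)=da_i(\langle f\rangle+O(\eta))$. In particular, $d_i=da_i(1+O(\eta))$.*

*(b) For $i\ne j$,*

$$\Sigma_{ij}=\frac{A_{ij}}{d_id_j}+O\Big(\frac\eta{d^2}\Big),\qquad \Sigma_{ii}=\varepsilon+\frac1{d_i}+\frac1{d\,d_i}+O\Big(\frac\eta{d^2}\Big). \tag{4}$$

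*(c) $\boldsymbol L^\dagger=\boldsymbol F\boldsymbol F^\top$, where $\|\boldsymbol F\|_2=O(d^{-1/2})$ and every row of $\boldsymbol F-\boldsymbol D^{-1/2}$ has Euclidean norm $O(1/d)$.*

*(d) $\|(\boldsymbol I+\boldsymbol D^{-1}\boldsymbol A)^{-1}\|_\infty=O(\log m)$.*

The next two lemmas describe the sampling error. Let

$$\sigma_i^2:=\frac1{da_i}+\varepsilon,\qquad\sigma^2:=\frac1d+\varepsilon,\qquad\xi:=\sigma^2\sqrt{\frac{\log m}n}.$$

**Lemma 2.** *Let $n\ge\log m$. The signals can be coupled with independent vectors $\boldsymbol h_1,\dots,\boldsymbol h_m\sim\mathcal N(\boldsymbol 0,\boldsymbol I_n)$, which are independent of the graphs, so that the following holds with probability $1-O(m^{-2})$. For all $i,j$, the variables $H_{ij}:=\boldsymbol h_i^\top\boldsymbol h_j/n-\mathbb 1\{i=j\}$ are $O(\sqrt{(\log m)/n})$, and*

$$S_{ij}-\Sigma_{ij}=\sigma_i\sigma_jH_{ij}+O(\eta\xi),\qquad\frac1{d_i}\sum_{j\in\mathcal N_i}(S_{ij}-\Sigma_{ij})=O(\eta\xi). \tag{5}$$

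**Lemma 3.** *Let $n/\log m\to\infty$. Let $\mathcal P$ be a set of pairs determined by the graphs and the norms $\|\boldsymbol h_i\|_2$. Suppose that w.h.p. $|\mathcal P|=m^{\gamma+o(1)}$ for a constant $\gamma>0$. Then w.h.p. both $\max_{\mathcal P}H_{ij}$ and $\max_{\mathcal P}(-H_{ij})$ equal $(1+o(1))\sqrt{2\gamma(\log m)/n}$.*

These lemmas are proved in Appendices A and B.

### B. Model Development

By (4), flipping one edge changes one covariance and two variances, each by an amount of order $d^{-2}$. An optimal estimator has to use all three changes. The variances help because the degrees are integers, a fact that (1) ignores.

We therefore restrict the weights to $[0,1]$ and replace the logarithm by $\operatorname{plog}$, its piecewise linear interpolant at $1,2,3,\dots$, with $\operatorname{plog}(y):=-\infty$ for $y<1$. Since $W_{ij}^2=W_{ij}$ for binary weights, we also replace the quadratic term by a linear one. Define

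$$\hat s_i:=S_{ii}-\varepsilon,\quad\hat r_i:=\frac{\hat s_i}{S_{ii}},\quad\hat d:=\frac1m\sum_i\frac1{\hat s_i},\quad\hat P_{ij}:=(1-\pi)B_{ij}+\frac{\pi\hat d}m, \tag{6}$$

$$C_{ij}:=\Big(1-\frac1{\hat d}\Big)\big(\hat r_i^2\hat s_i+\hat r_j^2\hat s_j\big)+\hat r_i\hat r_j\big(\hat s_i\hat s_j-2S_{ij}\big)+\frac2n\log\frac{1-\hat P_{ij}}{\hat P_{ij}}. \tag{7}$$

The proposed model is

$$\min_{0\le W_{ij}\le1}\ \Phi(\boldsymbol W):=\sum_{i<j}C_{ij}W_{ij}-\sum_i\hat r_i^2\operatorname{plog}\big((\boldsymbol W\boldsymbol 1)_i\big). \tag{8}$$

When $\varepsilon=0$, we have $\hat r_i=1$, and $C_{ij}$ is the smoothness cost $S_{ii}+S_{jj}-2S_{ij}$ plus lower-order terms.

The last term in (7) takes a value $c_0$ when $B_{ij}=0$ and a value $c_1\le c_0$ when $B_{ij}=1$. Up to a constant, it contributes

$$\frac{c_0+c_1}2\sum_{i<j}W_{ij}+\frac{c_0-c_1}2\sum_{i<j}|W_{ij}-B_{ij}|.$$

Thus (8) contains the temporal regularizer of [5], with an explicit weight.

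**Algorithm 1** LP-GL

```
Input: signals of slots 1,...,T; noise level ε; rates π_1,...,π_T
set Â(0) = 0
for t = 1,...,T do
    compute (6) and (7) from the signals of slot t, with B = Â(t-1)
    (report failure if these quantities are undefined)
    let Â(t) be a minimizer of (8)
end for
```

**Remark 1.** Problem (8) is an LP with $O(m^2)$ variables and constraints, so it is solvable in polynomial time. It also has the form $f(\boldsymbol W)+g(\boldsymbol W\boldsymbol 1)$ with separable $f$ and $g$, which is the structure used by the proximal ADMM of [1]. LP-GL needs neither $d$ nor the node types.

## III. Recovery Analysis

Let $n_t^*$ denote (3) with $\pi=\pi_t$. We use the quantities

$$r_i:=\frac1{1+\varepsilon da_i},\qquad q_i:=\frac{r_i}{da_i}=r_i^2\sigma_i^2,\qquad q:=\min_iq_i,\qquad\Lambda:=nq^2.$$

Every $q_i$ is of order $1/(d^2\sigma^2)$, which is at most $1/d$. The equation $n=n^*$ is equivalent to $\Lambda=(\sqrt2+\sqrt b)^2\log m$.

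### A. The Information-Theoretic Limit

**Theorem 1.** *Fix $\delta\in(0,1)$ and suppose that $n_t\le(1-\delta)n_t^*$. Consider any estimator that is given the signals up to slot $t$, the graphs $\boldsymbol A^{(1)},\dots,\boldsymbol A^{(t-1)}$, and all model parameters. The probability that it outputs $\boldsymbol A^{(t)}$ tends to zero.*

The proof, in Appendix C, finds a true edge whose sample covariance is unusually small and whose two sample variances are unusually large. Deleting this edge increases the posterior probability.

### B. Exact Recovery by LP-GL

Our main result matches Theorem 1.

**Theorem 2.** *Fix $\delta\in(0,1)$ and suppose that $n_t\ge(1+\delta)n_t^*$ for all $t$. Then w.h.p., in every slot $t$, the LP solved by Algorithm 1 has $\boldsymbol A^{(t)}$ as its unique minimizer.*

To prove it, consider one slot and let $\boldsymbol B$ be the true previous graph. An *element* $\omega$ is either a pair $\{i,j\}$ or a *mark* $(i,\chi)$ with $\chi\in\{\pm1\}$. A pair has the sign $\chi_{ij}:=1-2A_{ij}$, which is the only direction in which $W_{ij}$ can move from $A_{ij}$. A mark represents a change of sign $\chi$ in the degree of node $i$. For pairs and marks, respectively, define

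$$K_\omega:=\frac{nq_iq_j}2,\qquad Z_\omega:=-\chi_{ij}n\sqrt{q_iq_j}\,H_{ij},\qquad\ell_\omega:=\chi_{ij}\log\frac{1-P_{ij}}{P_{ij}}, \tag{9a}$$

$$K_\omega:=\frac{nq_i^2}4,\qquad Z_\omega:=\frac{\chi nq_i}2H_{ii},\qquad\ell_\omega:=0. \tag{9b}$$

These are the signal, noise, and prior parts of the cost of moving $\omega$.

**Proposition 1.** *Let $n\ge n^*$. With probability $1-O(m^{-2})$, there are numbers $X_\omega=K_\omega+Z_\omega+\ell_\omega+o(\Lambda)$ such that every feasible $\boldsymbol W$ satisfies*

$$\frac n2\big(\Phi(\boldsymbol W)-\Phi(\boldsymbol A)\big)\ge\sum_{i<j}|z_{ij}|X_{\{i,j\}}+\sum_{i:\,\zeta_i\ne0}|\zeta_i|X_{(i,\operatorname{sgn}\zeta_i)}, \tag{10}$$

*where $z_{ij}:=W_{ij}-A_{ij}$ and $\zeta_i:=\sum_jz_{ij}$.*

Appendix D contains the proof. Next, we decompose $(\boldsymbol z,\boldsymbol\zeta)$. A *circuit* is a nonzero vector of minimal support in the subspace $\{(\boldsymbol z,\boldsymbol\zeta):\zeta_i=\sum_jz_{ij}\text{ for all }i\}$. We view its support as a graph with a mark at each node where $\zeta_i\neq0$. The following description is classical [19]; a short proof is included in Appendix E.

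**Lemma 4.** *The support $\mathcal S$ of a circuit is one of the following:*

1. *an even cycle;*
2. *a path of positive length with a mark at each end;*
3. *an odd cycle joined by a path to a mark;*
4. *two odd cycles joined by a path.*

*In cases 3 and 4, the path may have length zero, and the parts meet only at its ends. Let $\mathcal S'$ consist of this path and the mark, if there is one. In cases 1 and 2, let $\mathcal S':=\emptyset$. After rescaling, the entries of the circuit have absolute value $2$ on $\mathcal S'$ and $1$ on $\mathcal S\setminus\mathcal S'$.*

Choose a constant $\delta'>0$ with $(1-11\delta')(1+\delta)\ge1+\delta/2$. Set

$$Y_\omega:=(1-\delta')K_\omega+Z_\omega+\ell_\omega,\qquad Y(\mathcal S):=\sum_{\omega\in\mathcal S}Y_\omega.$$

The key step is that the sample size needed to rule out single edge flips also rules out all other circuits, including the fractional ones in cases 3 and 4.

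**Proposition 2.** *Let $n\ge(1+\delta)n^*$. There is a constant $\kappa=\kappa(\delta)>0$ such that, with probability $1-O(m^{-\kappa})$, every circuit whose pair entries have the signs $\chi_{ij}$ satisfies $Y(\mathcal S)+Y(\mathcal S')>0$.*

This is proved in Appendix F.

*Proof of Theorem 2.* Every vector in a subspace of $\mathbb R^N$ is a sum of circuits whose nonzero entries agree in sign with those of the vector [18]. The right-hand side of (10) is additive over such a decomposition. Since $K_\omega\ge\Lambda/4$, we have $X_\omega\ge Y_\omega$ for large $m$. By Lemma 4 and Proposition 2, every circuit in the decomposition therefore contributes a positive amount.

Hence, with probability $1-O(m^{-\kappa}+m^{-2})$, the true graph is the unique minimizer of (8) when $\boldsymbol B$ is correct. A union bound over the $m^{o(1)}$ slots and induction on $t$ finish the proof. ∎

### C. The Sharp Threshold of the Standard Model

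We now analyze (1), with $T=1$. Assume that $b$ converges, and that

$$\frac1{1+\varepsilon d}\to\rho\in[0,1],\qquad\frac n{d^2(1+\varepsilon d)^2\log m}\to c\in(0,\infty].$$

In the next two formulas, $b$ and $\langle\cdot\rangle$ stand for their limits. Let $v(a):=\rho/a+1-\rho$ and $g(a):=1/(av(a))$, and define

$$\psi_\vartheta(a,a'):=\frac1a+\frac1{a'}-1-\vartheta\big(g(a)+g(a')-\langle g\rangle\big), \tag{11}$$

$$\Delta:=\max_{\vartheta\ge0}\ \min_{a,a'\in\mathcal A}\ \frac1{\sqrt{v(a)v(a')}}\min\left\{\frac{\psi_\vartheta(a,a')}2,\ \frac{1/(aa')-\psi_\vartheta(a,a')}{\sqrt{2b}}\right\}. \tag{12}$$

The maximum is attained, because $\psi_\vartheta(a,a)\to-\infty$ as $\vartheta\to\infty$ when $a$ maximizes $g$. If $\Delta>0$, then every maximizer is positive, since $1/(a_-a_+)-\psi_0(a_-,a_+)=(1-1/a_-)(1-1/a_+)\le0$.

**Theorem 3.** *Suppose in addition that $\eta\log m\to0$.*

*(a) Let $\Delta>c^{-1/2}$, let $\vartheta$ attain (12), and choose $\alpha\beta=4\vartheta n^2(1+\varepsilon d)/d^2$. Then w.h.p. the minimizer of (1) has the same support as $\boldsymbol A$.*

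*(b) Let $\Delta<c^{-1/2}$. Then w.h.p. there are no $\alpha,\beta>0$ for which the minimizer of (1) has the same support as $\boldsymbol A$.*

Part (b) covers parameters that are tuned using the true graph. When $\Delta>0$, the threshold of (1) is

$$n_{\rm LD}:=\Delta^{-2}d^2(1+\varepsilon d)^2\log m.$$

When $\Delta=0$, no constant multiple of $n^*$ suffices. When $\Delta<0$, the model fails even for $c=\infty$.

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold.*

*(a) If $\Delta>0$, then $\lim n_{\rm LD}/n^*\ge2$. For ER graphs, $\Delta>0$ and the limit equals $2$ at every noise level.*

*(b) If $\varepsilon d\to0$, then $\Delta>0$ when $a_+-a_-<1$, and $\Delta<0$ when $a_+-a_->1$.*

*(c) If $\varepsilon d\to\infty$, then $\Delta>0$ if and only if $a_+<2$.*

Appendix G proves both statements.

**Remark 2.** The proof explains the role of the logarithmic barrier. By (4), distances are dominated by the node terms $1/d_i+1/d_j$, as in [16]. The multipliers of the barrier cancel these terms, so that (1) compares $d^2S_{ij}$ with $\psi_\vartheta(a_i,a_j)$. This cutoff is additive in the two endpoints, whereas the edge signal $1/(a_ia_j)$ is multiplicative. The mismatch is the source of the failure under degree heterogeneity.

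## IV. Examples

The values below are evaluations of the asymptotic formulas, not simulations.

### A. Static Graph Learning

Let $\varepsilon=0$ and $d=m/\log^2m$, so that $b\to2$. Split the nodes equally between two types.

| Ratio of expected degrees | $(a_-,a_+)$ | $n^*/(d^2\log m)$, attained by LP-GL | Threshold of (1), divided by $n^*$ |
|---|---|---|---|
| $1$ | $(1,1)$ | $8$ | $2$ |
| $2$ | $(2/3,4/3)$ | $128/9$ | $\frac98(1+\sqrt2)^2\approx6.56$ |
| $4$ | $(2/5,8/5)$ | $512/25$ | no recovery |

In the second row, the active terms in (12) are the first term at $(a_+,a_+)$ and the second term at $(a_-,a_+)$. They give $\Delta=1/(4+4\sqrt2)$. By Corollary 1(b), model (1) fails for every degree ratio above $3$.

### B. Time-Varying Graph Learning

If a fixed fraction of the pairs is resampled in each slot, then $\log(\pi md)\sim\log(md)$. Knowing the past then gives no first-order saving for exact recovery. A saving appears when changes are polynomially rare. For $d=\sqrt m$ and $\pi=1/d$, the last factor in (3) drops from about $6.96\log m$ to about $5.83\log m$.

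## V. Conclusion

We found the sharp sample threshold for recovering and tracking a random graph from smooth signals, and showed that a linear program of log-degree type attains it. We also determined when the standard log-degree model recovers the graph and how many more signals it needs.

The results assume unit edge weights, Gaussian signals, and bounded degree ratios. LP-GL uses the noise level and the resampling rates, and the time-varying lower bound concerns estimators that do not use future slots. Sharp thresholds for weighted graphs, for bounded degrees, and for estimators that use future slots remain open.

## Appendix

### A. Proof of Lemma 1

Chernoff's bound, applied to the number of neighbors of each type, gives (a). It also shows that any two nodes have $O(d^2/m+\log m)=O(\eta d)$ common neighbors. By [17, Theorem 5.2], a graph with independent edges of probability $O(d/m)$, where $d\ge\log m$, satisfies $\|\boldsymbol A-\mathbb E\boldsymbol A\|_2=O(\sqrt d)$ with probability at least $1-m^{-2}$. We work on these events.

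Let $\boldsymbol N:=\boldsymbol D^{-1/2}\boldsymbol A\boldsymbol D^{-1/2}$, $V:=\sum_id_i$, and $\boldsymbol\phi:=\boldsymbol D^{1/2}\boldsymbol 1/\sqrt V$. The matrix $\boldsymbol N$ is within $O(d^{-1/2})$ of a rank-one matrix in spectral norm, and $\boldsymbol N\boldsymbol\phi=\boldsymbol\phi$. Hence $\bar{\boldsymbol N}:=\boldsymbol N-\boldsymbol\phi\boldsymbol\phi^\top$ satisfies $\|\bar{\boldsymbol N}\|_2=O(d^{-1/2})$. In particular, the graph is connected.

The matrix $\boldsymbol G:=\boldsymbol D^{-1/2}(\boldsymbol I-\bar{\boldsymbol N})^{-1}\boldsymbol D^{-1/2}$ satisfies $\boldsymbol L\boldsymbol G\boldsymbol L=\boldsymbol L$, so $\boldsymbol L^\dagger=\boldsymbol\Pi\boldsymbol G\boldsymbol\Pi$. The Neumann series gives

$$\boldsymbol G=\boldsymbol G_0-\frac2V\boldsymbol 1\boldsymbol 1^\top+\boldsymbol E,\qquad\|\boldsymbol E\|_2=O(d^{-5/2}),$$

where

$$\boldsymbol G_0:=\boldsymbol D^{-1}+\boldsymbol D^{-1}\boldsymbol A\boldsymbol D^{-1}+\boldsymbol D^{-1}\boldsymbol A\boldsymbol D^{-1}\boldsymbol A\boldsymbol D^{-1}.$$

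The row sums of $\boldsymbol G_0$ are $O(1/d)$. Thus the entries of $\boldsymbol L^\dagger-\boldsymbol G_0$ are $O(1/(md)+d^{-5/2})=O(\eta/d^2)$.

By the bound on common neighbors, the third term of $\boldsymbol G_0$ has off-diagonal entries $O(\eta/d^2)$. Its diagonal entries are $d_i^{-2}\sum_{j\in\mathcal N_i}1/d_j$, and (a) gives

$$\sum_{j\in\mathcal N_i}\frac1{d_j}=a_i(1+O(\eta)). \tag{13}$$

This proves (b).

For (c), take $\boldsymbol F:=\boldsymbol\Pi\boldsymbol D^{-1/2}(\boldsymbol I-\bar{\boldsymbol N})^{-1/2}$. Then $\|\boldsymbol F-\boldsymbol\Pi\boldsymbol D^{-1/2}\|_2=O(1/d)$, and the rows of $(\boldsymbol I-\boldsymbol\Pi)\boldsymbol D^{-1/2}$ have norm $O(1/\sqrt{md})$.

For (d), let $\boldsymbol Q:=\boldsymbol D^{-1}\boldsymbol A$, $\boldsymbol J:=\boldsymbol 1\boldsymbol 1^\top\boldsymbol D/V$, and $\bar{\boldsymbol Q}:=\boldsymbol Q-\boldsymbol J=\boldsymbol D^{-1/2}\bar{\boldsymbol N}\boldsymbol D^{1/2}$. Then

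$$(\boldsymbol I+\boldsymbol Q)^{-1}=\sum_{k\ge0}(-\bar{\boldsymbol Q})^k-\frac12\boldsymbol J.$$

For $k\ge1$, we have $\bar{\boldsymbol Q}^k=\boldsymbol Q^k-\boldsymbol J$, so $\|\bar{\boldsymbol Q}^k\|_\infty\le\min\{2,C\sqrt m\|\bar{\boldsymbol N}\|_2^k\}$. These bounds sum to $O(\log m)$. ∎

### B. Proofs of Lemmas 2 and 3

*1) Lemma 2:* Condition on the graphs. If the conclusions of Lemma 1 fail, draw the $\boldsymbol h_i$ independently of everything else. Otherwise, write each signal as $\boldsymbol x=\boldsymbol F\boldsymbol g+\sqrt\varepsilon\boldsymbol g'$ with independent standard Gaussian vectors $\boldsymbol g,\boldsymbol g'$, and set

$$h_i:=\frac{g_i/\sqrt{d_i}+\sqrt\varepsilon\,g_i'}{\sqrt{1/d_i+\varepsilon}}.$$

Collecting these variables over the $n$ signals gives $\boldsymbol h_i$. Their conditional law is standard Gaussian for all graphs, so they are independent of the graphs. By Lemma 1(a) and (c),

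$$\operatorname{sd}(x_i-\sigma_ih_i)=O(\eta\sigma),\qquad\|\boldsymbol\Sigma\|_2=O(\sigma^2), \tag{14}$$

where sd denotes the conditional standard deviation.

For $n\ge\log m$ independent copies of a centered jointly Gaussian pair $(U,U')$, Bernstein's inequality gives

$$\Big|\frac1n\sum_kU_kU_k'-\mathbb E[UU']\Big|\le C\operatorname{sd}(U)\operatorname{sd}(U')\sqrt{\frac{\log m}n} \tag{15}$$

with probability at least $1-m^{-5}$. This bounds $H_{ij}$. Writing $x_i=\sigma_ih_i+(x_i-\sigma_ih_i)$, expanding $x_ix_j$, and applying (15) to the three error products gives the first part of (5).

For the second part, apply (15) to $x_i$ and $d_i^{-1}\sum_{j\in\mathcal N_i}x_j$. The latter has variance at most $\|\boldsymbol\Sigma\|_2/d_i=O(\eta^2\sigma^2)$. A union bound completes the proof. ∎

*2) Lemma 3:* Condition on the graphs and the norms. Let $c_{ij}$ be the cosine of the angle between $\boldsymbol h_i$ and $\boldsymbol h_j$. W.h.p., $H_{ij}=(1+o(1))c_{ij}$ for all $i\neq j$. The directions of the $\boldsymbol h_i$ are independent and uniform, so the $c_{ij}$ are symmetric and pairwise independent.

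Let $y$ be of order $\sqrt{\log m}$. The spherical cap bound gives $\mathbb P(\sqrt n\,c_{ij}\ge y)\le\exp(-y^2/2)$. Also, $c_{ij}$ has the law of $U/\sqrt{U^2+R}$, where $U\sim\mathcal N(0,1)$ and $R\sim\chi^2_{n-1}$ are independent. Restricting to the event $R\le n$, which has probability at least $1/2$, gives the lower bound $\exp(-(1+o(1))y^2/2)$.

A union bound now gives the upper bound on each maximum. For the lower bound, take $y=\sqrt{2\gamma'\log m}$ with any fixed $\gamma'\in(0,\gamma)$. The number of pairs exceeding this level has a diverging mean and, by pairwise independence, a variance at most its mean. It is positive w.h.p. by Chebyshev's inequality. ∎

### C. Proof of Theorem 1

Extra signals can be ignored, so we may take $n=\lfloor(1-\delta)n^*\rfloor$. Passing to subsequences, we may assume that $b$ converges, and we use the same letter for its limit. Then $\Lambda=(k+o(1))\log m$ with $k:=(1-\delta)(\sqrt2+\sqrt b)^2$.

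Given $\boldsymbol B$, the rest of the past is independent of $\boldsymbol A$ and the current signals. The maximum a posteriori estimator has the largest success probability. It therefore suffices to show that w.h.p. some graph has strictly larger posterior probability than $\boldsymbol A$.

*1) An atypical edge:* Let $\varphi:=\sqrt{b(\log m)/n}$ and $\mathcal U:=\{i:a_i=a_+,\ H_{ii}\ge\varphi\}$. The variable $H_{ii}$ is an average of $n$ independent centered $\chi_1^2$ variables. Since $\varphi\to0$ and $n\varphi^2\to\infty$, the moderate deviation theorem [20, Theorem 3.7.1] gives

$$\mathbb P(H_{ii}\ge\varphi)=\exp\big(-(1+o(1))n\varphi^2/4\big)=m^{-b/4+o(1)}.$$

Thus w.h.p. $|\mathcal U|=m^{1-b/4+o(1)}$.

Let $\mathcal P$ consist of the pairs within $\mathcal U$ for which $B_{ij}=0$ and $A_{ij}=1$. These events have probability $m^{b-2+o(1)}$ and are independent of each other and of $\mathcal U$. Hence w.h.p. $|\mathcal P|=m^{b/2+o(1)}$. By Lemma 3, some $\{i,j\}\in\mathcal P$ has $H_{ij}=-(1+o(1))\varphi$. For this edge,

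$$H_{ii}+H_{jj}-2H_{ij}\ge(4-o(1))\varphi. \tag{16}$$

*2) The effect of deleting an edge:* For any edge $\{i,j\}$, let $\boldsymbol f$ be the difference of the $i$-th and $j$-th standard basis vectors. Set

$$R:=\boldsymbol f^\top\boldsymbol L^\dagger\boldsymbol f=O(1/d),\qquad\boldsymbol u:=(\boldsymbol I+\varepsilon\boldsymbol L)^{-1}\boldsymbol f,\qquad\mu:=\frac{\boldsymbol u^\top\boldsymbol\Sigma\boldsymbol u}{1-R}.$$

Since $R<1$, deleting the edge leaves the graph connected. We have $\boldsymbol\Sigma\boldsymbol u=\boldsymbol L^\dagger\boldsymbol f$. By the Sherman–Morrison formula, the deletion changes the covariance to $\boldsymbol\Sigma+\boldsymbol\Sigma\boldsymbol u\boldsymbol u^\top\boldsymbol\Sigma/(1-R)$. The log-likelihood therefore changes by

$$\frac n2\left(\frac{\boldsymbol u^\top(\boldsymbol S-\boldsymbol\Sigma)\boldsymbol u}{(1-R)(1+\mu)}+\frac\mu{1+\mu}-\log(1+\mu)\right). \tag{17}$$

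When $\varepsilon=0$, both densities are taken on $\boldsymbol 1^\perp$.

To approximate $\boldsymbol u$, let $\boldsymbol y:=(\boldsymbol I+\varepsilon\boldsymbol D)^{-1}\boldsymbol f$, which has two nonzero entries. Then $\boldsymbol u-\boldsymbol y=\varepsilon(\boldsymbol I+\varepsilon\boldsymbol L)^{-1}\boldsymbol A\boldsymbol y$ and $\|\boldsymbol A\boldsymbol y\|_2=O(\sqrt d\|\boldsymbol y\|_2)$. By Lemma 1(c), the nonzero eigenvalues of $\boldsymbol L$ are at least $d/C$. Hence $\|\boldsymbol\Pi(\boldsymbol u-\boldsymbol y)\|_2=O(\|\boldsymbol y\|_2/\sqrt d)$. Since $\boldsymbol u\perp\boldsymbol 1$, the remaining component of $\boldsymbol u-\boldsymbol y$ has norm $O(\|\boldsymbol y\|_2/\sqrt m)$.

If $a_i=a_j=a_+$, these bounds and (14) show that $\boldsymbol u^\top\boldsymbol x-\sqrt q\,(h_i-h_j)$ has standard deviation $O(\eta\sqrt q)$. Thus $\mu=(2+o(1))q$. By (15), w.h.p. all such edges satisfy

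$$\boldsymbol u^\top(\boldsymbol S-\boldsymbol\Sigma)\boldsymbol u=q(H_{ii}+H_{jj}-2H_{ij})+o(q\varphi).$$

*3) The posterior ratio:* For the edge in (16), the quantity (17) is at least

$$\frac n2\big((4-o(1))q\varphi-(2+o(1))q^2\big)=\big(2\sqrt{kb}-k-o(1)\big)\log m.$$

The deletion changes the log-prior by $\log((1-P_{ij})/P_{ij})=(2-b+o(1))\log m$. So the log-posterior increases by at least

$$\big(2-(\sqrt k-\sqrt b)^2-o(1)\big)\log m.$$

This is positive because $-\sqrt2\le-\sqrt b<\sqrt k-\sqrt b<\sqrt2$. ∎

### D. Proof of Proposition 1

Work on the events of Lemmas 1 and 2. By concavity, for $\chi=\operatorname{sgn}\zeta$,

$$\operatorname{plog}(d_i+\zeta)-\log d_i\le|\zeta|\log(1+\chi/d_i).$$

Therefore (10) holds with

$$X_{\{i,j\}}:=\chi_{ij}\Big(\frac n2\hat r_i\hat r_j(\hat s_i\hat s_j-2S_{ij})+\log\frac{1-\hat P_{ij}}{\hat P_{ij}}\Big),$$

$$X_{(i,\chi)}:=\frac n2\hat r_i^2\Big(\chi\big(1-1/\hat d\big)\hat s_i-\log(1+\chi/d_i)\Big).$$

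Since $n\ge n^*$, we have $\xi=O(d^{-2})$. By (4) and (5), $\hat s_i=1/d_i+O(d^{-2})$. It follows that $\hat r_i=(1+o(1))r_i$ and $\hat d=(1+o(1))d$. In particular, (6) and (7) are well defined, and the log-odds of $\hat P_{ij}$ and $P_{ij}$ differ by $O(1)=o(\Lambda)$.

Using (4) and (5) again, we obtain

$$\chi_{ij}(\hat s_i\hat s_j-2S_{ij})=\frac1{d_id_j}-2\chi_{ij}\sigma_i\sigma_jH_{ij}+o(d^{-2}),$$

$$\chi\big(1-1/\hat d\big)\hat s_i-\log(1+\chi/d_i)=\frac1{2d_i^2}+\chi\sigma_i^2H_{ii}+o(d^{-2}).$$

In the second line, the factor $1-1/\hat d$ cancels the term $1/(d\,d_i)$ in (4). Both right-hand sides are $O(d^{-2})$, and $nr_ir_j/d^2=O(\Lambda)$. Substituting $r_i/d_i=(1+o(1))q_i$ and $r_i\sigma_i=\sqrt{q_i}$ gives the claim. ∎

### E. Proof of Lemma 4

By minimality, the support is connected. No node meets exactly one element, since its balance equation would fail. Suppose that the support has $s$ nodes. The corresponding columns of the constraint matrix have rank $s-1$ if the support is bipartite and unmarked, and rank $s$ otherwise. A circuit has one more element than its rank.

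In the first case, the support is therefore an even cycle. In the second case, it has $s+1$ elements and, by minimality, contains no even cycle. Connectivity allows at most two marks. With two marks, the support is a tree with marked leaves, which is case 2. With one mark, it is unicyclic, which gives case 3. With none, it is bicyclic without leaves. Three internally disjoint paths between two nodes would contain an even cycle, so only case 4 remains.

The balance equations force the pair entries to alternate in sign, with constant magnitude, along paths and cycles. The two entries of an odd cycle at its attachment node then have the same sign. This doubles the magnitude on $\mathcal S'$. ∎

### F. Proof of Proposition 2

Let $\Lambda_0:=(1+\delta/2)(\sqrt2+\sqrt b)^2\log m$.

*1) An exponential moment:* Let $\mathcal S$ be a fixed set of $k$ pairs and $l$ marks in which each node meets at most four pairs and at most one mark. Condition on the graphs. Then $\sum_{\omega\in\mathcal S}Z_\omega$ is a sum of $n$ independent copies of $\boldsymbol g^\top\boldsymbol M\boldsymbol g-\operatorname{tr}\boldsymbol M$, where $\boldsymbol g\sim\mathcal N(\boldsymbol 0,\boldsymbol I_m)$. The symmetric matrix $\boldsymbol M$ has entries $-\chi_{ij}\sqrt{q_iq_j}/2$ on the pairs, diagonal entries $\chi q_i/2$ on the marks, and zeros elsewhere. Hence

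$$n\|\boldsymbol M\|_F^2=\sum_{\omega\in\mathcal S}K_\omega,\qquad\|\boldsymbol M\|_2=O(q)=o(1).$$

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\boldsymbol M$. For $\tau\in[0.1,0.9]$,

$$\log\mathbb E\exp\Big(-\tau\sum_{\omega\in\mathcal S}Z_\omega\Big)=n\sum_i\Big(\tau\mu_i-\frac12\log(1+2\tau\mu_i)\Big)\le(1+o(1))\tau^2\sum_{\omega\in\mathcal S}K_\omega,$$

uniformly in $\mathcal S$. For large $m$, we have $\tau(1-\delta')-(1+o(1))\tau^2\ge(1-11\delta')\tau(1-\tau)$. Also, $\sum_{\omega\in\mathcal S} K_\omega\ge\Lambda(k/2+l/4)$. Therefore

$$\mathbb E\big[\exp(-\tau Y(\mathcal S))\mid\boldsymbol A,\boldsymbol B\big]\le\exp\Big(-\tau(1-\tau)\Lambda_0\Big(\frac k2+\frac l4\Big)-\tau\sum_{\omega\in\mathcal S}\ell_\omega\Big). \tag{18}$$

*2) Single flips:* Consider case 2 of Lemma 4 with one pair $\{i,j\}$. Both marks then have sign $\chi_{ij}$. Apply Markov's inequality and (18) with parameter $\tau$ if $A_{ij}=0$, and with parameter $1-\tau$ if $A_{ij}=1$. This gives

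$$\mathbb P\big(Y(\mathcal S)\le0\mid\boldsymbol B\big)\le2P_{ij}^\tau(1-P_{ij})^{1-\tau}\exp\big(-\tau(1-\tau)\Lambda_0\big).$$

Let $\tau_1:=\sqrt2/(\sqrt2+\sqrt b)\in[0.5,0.9]$. Choose $\tau=\tau_1$ if $B_{ij}=0$, in which case $P_{ij}=\pi p_{ij}$. Choose $\tau=1-\tau_1$ if $B_{ij}=1$; this has probability at most $p_{ij}$ and implies $1-P_{ij}\le\pi$.

Since $\pi p_{ij}=O(m^{b-2})$, averaging over $\boldsymbol B$ and summing over all pairs bounds the failure probability by

$$Cm^{2-\tau_1(2-b)}\exp\big(-\tau_1(1-\tau_1)\Lambda_0\big)=Cm^{-(\delta/2)\sqrt{2b}}.$$

Here we used $2-\tau_1(2-b)=\sqrt{2b}=\tau_1(1-\tau_1)(\sqrt2+\sqrt b)^2$.

*3) Longer paths and even cycles:* Take $\tau=1/2$ in (18). The variables $\ell_\omega$ are independent across pairs, and

$$\mathbb E\exp(-\ell_{\{i,j\}}/2)=2\,\mathbb E\sqrt{P_{ij}(1-P_{ij})}\le2\big(\sqrt{\pi p_{ij}}+p_{ij}\sqrt\pi\big)\le C_0m^{b/2-1}$$

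for a constant $C_0$. Consequently,

$$\mathbb E\exp\big(-Y(\mathcal S)/2\big)\le(\varrho/m)^k\nu^l, \tag{19}$$

where $\varrho:=C_0m^{b/2}\exp(-\Lambda_0/8)$ and $\nu:=\exp(-\Lambda_0/16)$.

For $b\in[1/10,2]$, we have

$$\frac b2\le\frac{(\sqrt2+\sqrt b)^2}8,\qquad1+b\le\frac{3(\sqrt2+\sqrt b)^2}8.$$

The first inequality is equivalent to $b\le2$, and the second to $(5\sqrt b-\sqrt2)(\sqrt b-\sqrt2)\le0$. Hence

$$\varrho=O(m^{-\delta/8}),\qquad m\nu^2\varrho^2=O(m^{-\delta/8}). \tag{20}$$

For a family of sets $\mathcal S$, call $\sum_{\mathcal S}\exp(-Y(\mathcal S)/2)$ its *mass*. A shape with $s$ nodes has at most $m^s$ copies in the complete graph, and each mark has two possible signs. Summing (19) over all copies and all path and cycle lengths gives the following bounds.

| Family | Nodes, given $k$ pairs | Expected mass |
|---|---|---|
| Even cycles | $k$ | $O(\varrho^4)$ |
| Paths with $k\ge2$ and both ends marked | $k+1$ | $O(m\nu^2\varrho^2)$ |
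| Supports in case 3 | $k$ | $O(\nu\varrho^3)$ |
| Paths with $k\ge0$ and one end marked | $k+1$ | $O(m\nu)$ |
| Supports in case 4 | $k-1$ | $O(\varrho^6/m)$ |
| Unmarked paths with $k\ge0$ | $k+1$ | $O(m)$ |

By (20) and Markov's inequality, the first two families have mass less than one with probability $1-O(m^{-\delta/8})$. Every member then has $Y(\mathcal S)>0$.

*4) Circuits with odd cycles:* With probability $1-O(m^{-\delta/32})$, each of the last four masses is at most $m^{\delta/32}$ times its tabulated bound. For a circuit in case 3, $\mathcal S$ belongs to the third family and $\mathcal S'$ to the fourth. Each term of a mass is at most the whole mass, so

$$\exp\big(-(Y(\mathcal S)+Y(\mathcal S'))/2\big)\le Cm^{\delta/16}\cdot m\nu^2\varrho^3<1.$$

In case 4, the last two families give the bound $Cm^{\delta/16}\varrho^6<1$ in the same way. Neither bound requires independence between $Y(\mathcal S)$ and $Y(\mathcal S')$. This covers all circuits, with $\kappa=\delta/32$. ∎

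### G. Proofs of Theorem 3 and Corollary 1

*1) Optimality conditions:* Problem (1) is strictly convex and has a unique minimizer. Let $\theta:=\alpha\beta/(4n^2)$, and define $\lambda_i$ by $\alpha/(2(\boldsymbol W\boldsymbol 1)_i)=n(S_{ii}-2\lambda_i)$. The KKT conditions (cf. [4], [6]) become

$$W_{ij}=\frac{2n}\beta(S_{ij}-\lambda_i-\lambda_j)_+,\qquad(S_{ii}-2\lambda_i)\sum_{j\ne i}(S_{ij}-\lambda_i-\lambda_j)_+=\theta. \tag{21}$$

Conversely, any $\boldsymbol\lambda$ solving the second set of equations gives the minimizer through the first. Write $\theta=\vartheta\sigma^2/d$, which agrees with the choice in Theorem 3(a).

We have $d^2\xi\to c^{-1/2}$ and $\sigma_i^2/\sigma^2=v(a_i)+o(1)$. W.h.p., there are $m^{2+o(1)}$ non-edges and $m^{b+o(1)}$ edges between any two types $a,a'$. By (4), (5), and Lemma 3, w.h.p. the pairs of these types satisfy

$$\begin{aligned}\max_{\text{non-edges}}d^2S_{ij}&=2\sqrt{v(a)v(a')/c}+o(1),\\ \min_{\text{edges}}d^2S_{ij}&=\frac1{aa'}-\sqrt{2b\,v(a)v(a')/c}+o(1).\end{aligned} \tag{22}$$

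We work on this event and those of Lemmas 1 and 2. None of them depends on $\alpha$ or $\beta$.

*2) Locating the multipliers:* Let $\boldsymbol Q=\boldsymbol D^{-1}\boldsymbol A$, and define $\Gamma(\boldsymbol\lambda):=(\boldsymbol I+\boldsymbol Q)^{-1}\boldsymbol y(\boldsymbol\lambda)$, where

$$y_i(\boldsymbol\lambda):=\frac1{d_i}\Big(\sum_{j\in\mathcal N_i}S_{ij}-\frac\theta{S_{ii}-2\lambda_i}\Big).$$

The fixed points of $\Gamma$ are exactly the solutions of

$$(S_{ii}-2\lambda_i)\sum_{j\in\mathcal N_i}(S_{ij}-\lambda_i-\lambda_j)=\theta\quad\text{for all }i. \tag{23}$$

For the next three displays, evaluate $g$ and $\langle g\rangle$ at the current $m$, using $1/(1+\varepsilon d)$ in place of $\rho$. Set

$$\lambda_i^0:=\frac1{d^2}\Big(\frac1{a_i}-\vartheta g(a_i)-\frac{1-\vartheta\langle g\rangle}2\Big).$$

Fix a constant $M$, and suppose that $\vartheta\le M$ and $\|\boldsymbol\lambda\|_\infty\le M/d^2$. Then $S_{ii}-2\lambda_i=\sigma_i^2(1+O(\eta))$. By (4), (5), and (13),

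$$y_i(\boldsymbol\lambda)=\frac1{d^2}\Big(\frac1{a_i}-\vartheta g(a_i)+O(\eta)\Big).$$

By Lemma 1(a), $((\boldsymbol I+\boldsymbol Q)\boldsymbol\lambda^0)_i$ has the same expansion. Lemma 1(d) therefore gives

$$\|\Gamma(\boldsymbol\lambda)-\boldsymbol\lambda^0\|_\infty=O(\eta\log m/d^2)=o(d^{-2}), \tag{24}$$

uniformly in such $\vartheta$ and $\boldsymbol\lambda$. In particular, every fixed point in this box satisfies

$$d^2(\lambda_i+\lambda_j)=\psi_\vartheta(a_i,a_j)+o(1). \tag{25}$$

*3) Theorem 3(a):* Choose $M$ larger than both $\vartheta$ and $1+\sup_md^2\|\boldsymbol\lambda^0\|_\infty$. By (24), the continuous map $\Gamma$ sends the box into itself. Brouwer's theorem gives a fixed point $\boldsymbol\lambda$.

Since $\Delta>c^{-1/2}$, equations (22) and (25) show that $S_{ij}-\lambda_i-\lambda_j$ is positive on all edges and negative on all non-edges. Thus (23) implies the second set of equations in (21), and the minimizer has the correct support.

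*4) Theorem 3(b):* Suppose that some $\alpha,\beta$ give the correct support, and let $\boldsymbol\lambda$ be as in (21). All off-diagonal entries of $\boldsymbol S$ are at most $C_1/d^2$ in absolute value, for a constant $C_1$. Hence $\lambda_i+\lambda_j\le C_1/d^2$ on edges and $\lambda_i+\lambda_j\ge-C_1/d^2$ on non-edges.

Fix a node $i$. Only $O(d^2)=o(md)$ edges meet $\mathcal N_i\cup\{i\}$, so some edge $\{j,k\}$ avoids this set. Then

$$2\lambda_i=(\lambda_i+\lambda_j)+(\lambda_i+\lambda_k)-(\lambda_j+\lambda_k)\ge-3C_1/d^2.$$

Every node has a neighbor, so it follows that $\|\boldsymbol\lambda\|_\infty\le3C_1/d^2$. Now (21) gives $\theta=O(\sigma^2/d)$, that is, $\vartheta=O(1)$.

The vector $\boldsymbol\lambda$ solves (23), so (25) applies. Correct support means that $S_{ij}\le\lambda_i+\lambda_j$ on non-edges and $S_{ij}>\lambda_i+\lambda_j$ on edges. By (22), this forces $\Delta\ge c^{-1/2}-o(1)$, a contradiction. ∎

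*5) Corollary 1:* Taking $a=a'=a_+$ in (12) gives

$$\Delta\le\frac1{a_+^2v(a_+)(2+\sqrt{2b})}.$$

On the other hand,

$$n^*\sim a_+^4v(a_+)^2(\sqrt2+\sqrt b)^2\,d^2(1+\varepsilon d)^2\log m.$$

This proves the inequality in (a). For ER graphs, $v=g=1$ and $\psi_\vartheta=1-\vartheta$, so the bound on $\Delta$ is attained.

For (b), we have $\rho=1$ and $g\equiv1$. Thus

$$\psi_\vartheta=\frac1a+\frac1{a'}-1-\vartheta,\qquad\frac1{aa'}-\psi_\vartheta=\Big(1-\frac1a\Big)\Big(1-\frac1{a'}\Big)+\vartheta.$$

Since $a_-\le1\le a_+$, both expressions are positive for all $a,a'$ exactly when

$$\Big(\frac1{a_-}-1\Big)\Big(1-\frac1{a_+}\Big)<\vartheta<\frac2{a_+}-1.$$

The left endpoint is nonnegative, and the right endpoint minus the left equals $(1-(a_+-a_-))/(a_-a_+)$. If this difference is positive, then $\Delta>0$. If it is negative, no $\vartheta$ satisfies even the weak inequalities, so $\Delta<0$.

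For (c), we have $\rho=0$, $g(a)=1/a$, and $\psi_\vartheta=(1-\vartheta)(1/a+1/a'-1)$. Positivity at $(a_-,a_-)$ requires $\vartheta<1$, and positivity at $(a_+,a_+)$ then requires $a_+<2$. Conversely, if $a_+<2$, any $\vartheta$ slightly below $1$ makes every term in (12) positive. ∎
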